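# Sharp Global Complexity of Nonconvex-Concave Minimax Optimization with Dual-Dependent Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothed gradient descent-ascent methods convexify a nonconvex-concave (NC-C) minimax problem in every primal direction and return a stationary point. In their standard applications, much less convexification is needed: for each dual point $y$, a known matrix $M(y)$ of bounded trace suffices, although this matrix changes with $y$. We determine the cost of solving such problems globally. Let $\Lambda$ bound the trace, $R$ be the primal radius, $\epsilon$ be the accuracy, and $K=\Lambda R^2/(4\epsilon)$. Up to polynomial factors, a single-loop stochastic algorithm finds a global $\epsilon$-solution with $e^{K}$ oracle calls, in any dimension and without full gradients. A construction based on Möbius maps shows that every randomized algorithm needs $\Omega(e^K/K^3)$ calls, even for smooth objectives that are affine in $y$. If $M$ does not depend on $y$, the complexity is $e^{K/e}$ up to polynomial factors. A maximizer that can move the directions of nonconvexity therefore raises the cost of global optimization to the power $e$.

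## I. Introduction

Robust learning, fair power control and data poisoning [1]–[3] all lead to the finite-sum problem

$$
\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y):=\frac1n\sum_{i=1}^n f_i(x,y), \tag{1}
$$

where $\mathcal X$ and $\mathcal Y$ are convex and compact, and $f$ is concave in $y$ but possibly nonconvex in $x$. We write $\Phi(x)=\max_{y\in\mathcal Y}f(x,y)$ and $\Phi^*=\min_{x\in\mathcal X}\Phi(x)$.

Jiang, Zhu, Zheng and So [1] combine variance reduction with the smoothing term $\frac r2\|x-z\|^2$ of [4], and reach an $\epsilon$-game-stationary point of (1) in $\mathcal O(\epsilon^{-4})$ iterations. Stationarity has since become well understood. Matching or nearly matching bounds are available for deterministic NC-C problems [5], for NC-C finite sums [6], and for finite sums that are strongly concave in $y$ [7]. None of these results controls $\Phi(x)-\Phi^*$.

The smoothing term adds curvature in all directions. In the power control and poisoning problems of [1], however, the nonconvexity at a fixed $y$ is described by an explicit matrix $M(y)$ of bounded trace, whose directions are selected by $y$. This suggests a question: *what does it cost to solve such a problem globally, and how much of that cost is due to the maximizer?*

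The closest earlier methods treat fixed directions of nonconvexity. Vavasis [8] enumerates a grid in the nonconvex subspace and solves a convex problem at each grid point. For a fixed matrix $M$, this amounts to covering an ellipsoid, whose entropy is studied in [9]. Applying this approach to (1) requires one matrix that dominates every $M(y)$, and the trace of such a matrix can grow linearly with the dimension.

For particular margin problems, the dimension can be removed from the exponent by random hyperplanes [10] or by guessing the updates of an online learner [11]. Langevin methods apply more broadly, but their general global guarantees are exponential in the dimension [12]. We know of no earlier sharp global complexity bound for (1) with dual-dependent curvature.

Let $\operatorname{tr}M(y)\le\Lambda$ and $\|x\|\le R$ on the feasible sets, and put

$$
K:=\frac{\Lambda R^2}{4\epsilon}.
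$$

Our contributions are the following.

- We give a single-loop stochastic algorithm whose primal step includes noise with covariance proportional to $M(y_t)$. It finds a global $\epsilon$-solution in $e^K$ oracle calls, up to a polynomial factor (Theorem 4.1).
- We prove a lower bound of $\Omega(e^K/K^3)$ for all randomized algorithms (Theorem 5.1). Thus the constant $1/4$ in the exponent is optimal. The hard instances are smooth, affine in $y$, and of dimension polynomial in $K$.
- We show that the complexity for constant $M$ is $e^{K/e}$, up to a polynomial factor, with or without a maximizer (Theorem 6.1). Dependence of $M$ on $y$ therefore multiplies the exponent by exactly $e$.

Throughout, $P_{\mathcal C}$ is the Euclidean projection onto $\mathcal C$, and $\|x\|_M^2=x^\top Mx$. On $\mathbb C^m$ we use $(p,x)=\sum_k\bar p_kx_k$. We identify $\mathbb C^m$ with $\mathbb R^{2m}$, so that $\langle p,x\rangle=\operatorname{Re}(p,x)$. Constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ are universal.

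## II. Motivating Applications

In each example below, $f(\cdot,y)+\frac12\|\cdot\|_{M(y)}^2$ is convex.

### A. Robust learning

Let $f(x,y)=\sum_i y_i\psi_i(a_i^\top x)$, where $y$ lies in the simplex, $\|a_i\|\le1$, and $\psi_i''\ge-c$. We may take $M(y)=c\sum_i y_ia_ia_i^\top$, so $\Lambda=c$. If the $a_i$ are orthonormal, any single matrix dominating all the $M(y)$ has trace at least $cn$.

### B. Power control

Max-min fair power control [1], [2] has $f(x,y)=-\sum_k y_kR_k(x)$, with $y$ in the simplex and $x\ge0$. The negative rate $-R_k$ is a convex function plus $\sum_j\ln(\sigma^2+c_{kj}^\top x)$. Here $c_{kj}\ge0$ collects the interfering gains at receiver $k$ on channel $j$. We may take

$$
M(y)=\sigma^{-4}\sum_k y_k\sum_j c_{kj}c_{kj}^\top .
$$

Its trace is bounded by the largest contribution of a single receiver.

### C. Data poisoning

In [1], [3], an attacker adds one vector $x$ to the poisoned samples, and a learner fits a logistic model $y$. Taking $f$ to be the negative training loss gives $M(y)=\frac14yy^\top$. For a softmax model with weight matrix $y$, we may take $M(y)=\frac12yy^\top$, whose trace is $\frac12\|y\|_F^2$.

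## III. Problem Description and Algorithm Design

**Assumption 3.1.** We have $0\in\mathcal X\subseteq\{\|x\|\le R\}$ and $\operatorname{diam}\mathcal Y\le D$. Each $f_i$ is continuously differentiable, and $f(x,\cdot)$ is concave. On $\mathcal X\times\mathcal Y$,

$$
\max\{|f_i|,\ R\|\nabla_xf_i\|,\ D\|\nabla_yf_i\|\}\le V .
$$

**Assumption 3.2.** There is a continuous map $y\mapsto M(y)\succeq0$ such that, for every $y\in\mathcal Y$, we have $\operatorname{tr}M(y)\le\Lambda$ and $f(\cdot,y)+\frac12\|\cdot\|^2_{M(y)}$ is convex on $\mathcal X$.

Enlarging $V$ if necessary, we assume $V\ge\max\{\Lambda R^2,\epsilon\}$. An algorithm knows $\mathcal X$, $\mathcal Y$, $M$ and all the parameters. An oracle call at $(i,x,y)$, with $(x,y)$ feasible, returns $f_i(x,y)$ and $\nabla f_i(x,y)$.

**Definition 3.1.** A point $x\in\mathcal X$ is a *global $\epsilon$-solution* if $\Phi(x)\le\Phi^*+\epsilon$. Let $\mathsf N$ be the smallest number of oracle calls with which a randomized algorithm finds one with probability at least $2/3$ on every instance, for all $n$ and all dimensions. Let $\mathsf N_0$ be the same quantity for instances with constant $M$.

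**Remark 3.1.** Knowledge of $M$ matters. For an unknown unit vector $\omega\in\mathbb R^d$, the function $-(\langle\omega,x\rangle-\frac12)_+^2$ has only one nonconvex direction. Yet it vanishes on all but an $e^{-\Omega(d)}$ fraction of the unit ball.

Rescaling $x$, $y$ and $f$ leaves $K$ unchanged. For the upper bounds we therefore take $R=D=V=1$, so that $\Lambda,\epsilon\le1$. Set

$$
\begin{gathered}
\alpha=K+1,\qquad \gamma=\frac{\epsilon}{5\alpha},\qquad b=\lceil256\gamma^{-3}\rceil,\\
\eta_x=\Big(\frac{\gamma}{16b}\Big)^2,\qquad \eta_y=b^{-1/2},\qquad T=b^3,\qquad S=\lceil10e^\alpha\rceil .
\end{gathered}\tag{2}
$$

We will use $\gamma\le1/5$, $\alpha\le1/(5\gamma)$ and $\Lambda/(4\alpha)=\epsilon-5\gamma$.

The algorithm draws a symmetric random vector $\xi_t$ satisfying

$$
\mathbb E_t[\xi_t\xi_t^\top]=M(y_t),\qquad \|\xi_t\|^2\le\Lambda, \tag{3}
$$

where $\mathbb E_t$ conditions on the past. For example, choose a vector from an orthonormal eigenbasis of $M(y_t)$ with probability proportional to its eigenvalue, and multiply it by $\pm\sqrt{\operatorname{tr}M(y_t)}$ with a fair sign. If $M(y_t)=0$, take $\xi_t=0$.

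> **Algorithm 1: Curvature-Noise Gradient Descent-Ascent**
>
> Choose $y_0\in\mathcal Y$. For $t=0,\dots,ST-1$:
>
> 1. If $T$ divides $t$, reset $x_t=0$.
> 2. Independently draw a uniform index $i_t$ and a vector $\xi_t$ as in (3).
> 3. Set $v_t=\nabla_xf_{i_t}(x_t,y_t)$ and $w_t=\nabla_yf_{i_t}(x_t,y_t)$.
> 4. Set $x_{t+1}=P_{\mathcal X}\big(x_t-\eta_xv_t+\sqrt{\eta_x/(2\alpha)}\,\xi_t\big)$.
> 5. Set $y_{t+1}=P_{\mathcal Y}(y_t+\eta_yw_t)$.
>
> Among $s=0,b,\dots,ST-b$, return the $x_s$ with the smallest score $\widehat\Phi_s=\frac1b\sum_{t=s}^{s+b-1}f_{i_t}(x_t,y_t)$.

We call the $T$ steps following a reset a *run*, and the $b$ steps defining a score a *block*.

## IV. Convergence Analysis

Fix a global minimizer $x^*$ of $\Phi$, and consider the potential

$$
W_t:=\exp(-\alpha\|x_t-x^*\|^2).
$$

At the end of a run, $W_t$ is evaluated before the reset.

Noise along negative curvature is a known way to escape saddle points [13]. Here its second-order effect on $W_t$ cancels the error in the convexity inequality between $x_t$ and $x^*$. Paying for this cancellation through a trace is similar in spirit to Eldan's entropy–covariance trade-off [14].

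### A. Ascent property of $W_t$

The next two lemmas are proved in Appendix A.

**Lemma 4.1.** Under Assumptions 3.1 and 3.2, we have $\mathbb E_t[W_{t+1}]\ge e^{c_t}W_t$, where

$$
c_t:=2\alpha\eta_x\big(f(x_t,y_t)-\Phi^*-\epsilon+4\gamma\big).
$$

Call the block starting at $s$ *accurate* if

$$
\frac1b\sum_{t=s}^{s+b-1}f(x_t,y_t)\ge\Phi(x_s)-\gamma
\qquad\text{and}\qquad
|\widehat\Phi_s-\Phi(x_s)|\le\gamma .
$$

Call it *successful* if $\Phi(x_s)\le\Phi^*+\epsilon-2\gamma$. The following estimate uses the blocking device of Lin, Jin and Jordan [15].

**Lemma 4.2.** Given the past, each block is accurate with probability at least $1-3e^{-8/\gamma}$. This also holds if $x$ is kept fixed during the block.

**Proposition 4.1.** Given the past, each run contains a successful or an inaccurate block with probability at least $e^{-\alpha}/5$.

*Proof.* Count time from the start of the run, and let $E$ be the stated event. By Lemma 4.1,

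$$
Z_t=W_t\exp\Big(-\sum_{j<t}c_j\Big)
$$

is a submartingale. Moreover, $Z_0\ge e^{-\alpha}$. Let $\tau$ be the end of the first successful or inaccurate block, with $\tau=T$ if there is none. This is a bounded stopping time.

An accurate, unsuccessful block contributes at least $2\alpha\eta_x\gamma b$ to $\sum_jc_j$. Every block contributes at least $-6\alpha\eta_xb\ge-1$. Since $W_t\le1$, we have $Z_\tau\le e$ on $E$. Outside $E$, we have $Z_\tau\le e^{-2\alpha\eta_x\gamma T}\le e^{-2\alpha}$. Optional stopping gives

$$
e^{-\alpha}\le e\,\mathbb P(E)+e^{-2\alpha}.
$$

The claim follows because $\alpha\ge1$. ∎

### B. Convergence theorem

**Theorem 4.1.** Under Assumptions 3.1 and 3.2, Algorithm 1 returns a global $\epsilon$-solution with probability at least $2/3$. In the original units, its number of oracle calls is

$$
\mathcal O\Big(e^{K}\big((K+1)V/\epsilon\big)^9\Big).
$$

*Proof.* By Proposition 4.1, some block is successful or inaccurate with probability at least $1-e^{-2}$. There are $Sb^2$ blocks. By Lemma 4.2, the probability that any of them is inaccurate is at most

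$$
3Sb^2e^{-8/\gamma}\le33\cdot257^2\,\gamma^{-6}e^{-7/\gamma}<\tfrac16 .
$$

So, with probability above $2/3$, all blocks are accurate and one is successful. Selecting the smallest score then loses at most $2\gamma$. The number of calls is $Sb^3$. ∎

## V. Lower Bound via Möbius Maps

We now show that the exponent in Theorem 4.1 cannot be reduced. In the hard instances all components equal $f$, so each call returns a full gradient. We use the standard indistinguishability argument [16].

**Lemma 5.1.** Let $f^0$ and a random instance $f^\omega$ share $\mathcal X$, $\mathcal Y$ and $M$. Suppose that:

1. For all $x$ and $\omega$, we have $\Phi^0(x)>\min\Phi^\omega+\epsilon$.
2. For each fixed $x$, with probability at least $1-q$ the two instances have the same value and gradient at $(x,y)$ for every $y$.

Then an algorithm that succeeds with probability $2/3$ on every $f^\omega$ needs at least $2/(3q)-1$ calls.

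*Proof.* Fix the random seed of an algorithm making $J$ calls, and run it on $f^0$. With probability at least $1-(J+1)q$ over $\omega$, the instances agree at all its queries and at its output. The run on $f^\omega$ is then identical, and it fails by the first condition. Average over the seed. ∎

### A. The hard instances

Let $N$ be a sufficiently large integer, and put

$$
\ell=\ln N,\qquad \rho=1-\ell/N,\qquad \delta=\ell^2/N,\qquad \nu=\ell^{-3/2}.
$$

Let $\mathbb T$ be the unit circle and $\mathbb D=\{a\in\mathbb C:|a|\le\rho\}$.

The Möbius map $\omega\mapsto(\omega-a)/(1-\bar a\omega)$ has modulus one on $\mathbb T$. Nevertheless, for any nonatomic probability measure on $\mathbb T$, some $a$ with $|a|<1$ makes its mean zero. This is the balancing principle used by Szegő [17] and Hersch [18] for eigenvalue inequalities. We let the maximizer choose $a$. The next lemma, proved in Appendix B, represents these maps by inner products of short vectors.

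**Lemma 5.2.** For some $m=\mathcal O(\ell^4)$, there are vectors $z_\omega\in\mathbb C^m$ for $\omega\in\mathbb T$, and a continuous family $p_a\in\mathbb C^m$ for $a\in\mathbb D$, with the following properties.

(i) $\|p_a\|^2\le1+\nu$ and $\|z_\omega\|^2\le\ell+2$.

(ii) $|(p_a,z_\omega)-a|\ge1-3/\ell$ for all $a$ and $\omega$.

(iii) If $u,\omega\in\mathbb T$ and $|u-\omega|\ge\delta$, then $|(p_{\rho u},z_\omega)|\le\frac14$ and $|(p_{\rho u},p_{\rho\omega})|\le2\nu$.

Let $\mathcal X=\{x\in\mathbb C^m:\|x\|^2\le\ell+2\}$, and write $\tilde x=(1,x)\in\mathbb R^{1+2m}$. Define real symmetric matrices $Q_a$ and the dual set by

$$
\tilde x^\top Q_a\tilde x=1-|(p_a,x)-a|^2,\qquad
\mathcal Y=\operatorname{conv}\big(\{0\}\cup\{Q_a:a\in\mathbb D\}\big).
$$

The set $\mathcal Y$ carries the Frobenius norm. For $u\in\mathbb T$, put $g_u=u\,p_{\rho u}$, and define

$$
\begin{aligned}
\mathcal C_0&=\{x:\langle g_u,x\rangle\le\tfrac14\ \text{ for all }u\in\mathbb T\},\\
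\mathcal C_\omega&=\{x:\langle g_u,x\rangle\le\tfrac14\ \text{ whenever }|u-\omega|\ge\delta\}.
\end{aligned}
$$

Thus $\mathcal C_\omega$ omits the constraints in one short arc. For $j\in\{0\}\cup\mathbb T$, set

$$
f^j(x,y)=\tilde x^\top y\,\tilde x+8\operatorname{dist}^2(x,\mathcal C_j). \tag{4}
$$

These functions are affine in $y$ and have Lipschitz gradients on $\mathcal X\times\mathcal Y$.

Let $M(y)$ be $-2$ times the lower-right $2m\times2m$ block of $y$. The real and imaginary parts of $(p_a,x)$ are linear forms of norm $\|p_a\|$. Hence $M(Q_a)\succeq0$ has trace $4\|p_a\|^2$. Since the squared distance is convex, Assumption 3.2 holds with trace bound $4(1+\nu)$.

### B. Lower bound theorem

**Proposition 5.1.** For all $x\in\mathcal X$ and $\omega\in\mathbb T$, we have $\Phi^0(x)\ge1$ and $\Phi^\omega(z_\omega)\le6/\ell$.

*Proof.* By Brouwer's theorem, the map $a\mapsto P_{\mathbb D}\big((p_a,x)\big)$ has a fixed point $a\in\mathbb D$. If $(p_a,x)=a$, then $y=Q_a$ gives $\Phi^0(x)\ge1$.

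Otherwise, $a=\rho u$ and $(p_a,x)=tu$ for some $u\in\mathbb T$ and $t>\rho\ge3/4$. Then $\langle g_u,x\rangle=t$. As $\|g_u\|^2\le2$, we obtain $\operatorname{dist}^2(x,\mathcal C_0)\ge1/8$. The choice $y=0$ now gives $\Phi^0(x)\ge1$.

Finally, (i) and (iii) give $z_\omega\in\mathcal X\cap\mathcal C_\omega$. By (ii), $\Phi^\omega(z_\omega)\le1-(1-3/\ell)^2\le6/\ell$. ∎

**Proposition 5.2.** For $\omega$ uniform on $\mathbb T$, the second condition of Lemma 5.1 holds with $q=64(\ell+2)\delta$.

*Proof.* Fix $x\in\mathcal X$, and let $\bar x=P_{\mathcal C_0}(x)$. Since $0\in\mathcal C_0$, we have $\|\bar x\|^2\le\ell+2$. Let $U=\{u:\langle g_u,\bar x\rangle=1/4\}$ index the active constraints.

Suppose $u_1,\dots,u_k\in U$ have pairwise distances at least $\delta$. By (i) and (iii),

$$
\frac{k^2}{16}=\Big\langle\sum_jg_{u_j},\bar x\Big\rangle^2\le(\ell+2)(2k+2\nu k^2).
$$

For large $N$ we have $2\nu(\ell+2)\le1/32$, so $k\le64(\ell+2)$.

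Take a maximal such family. Each event $|\omega-u_j|\le2\delta$ has probability at most $\delta$. Hence, with probability at least $1-q$, the closed arc $\{u:|u-\omega|\le\delta\}$ misses $U$.

In that case, by compactness, all constraints in this arc hold in a neighborhood of $\bar x$. The convex sets $\mathcal C_0$ and $\mathcal C_\omega$ then coincide near $\bar x$, so $P_{\mathcal C_\omega}(x)=\bar x$. The two squared distances have the same value at $x$ and the same gradient $2(x-\bar x)$. ∎

**Theorem 5.1.** There are universal constants $K_0,c_0$ such that, if $K\ge K_0$ and $V\ge c_0\Lambda R^2$, then

$$
\mathsf N=\Omega(e^K/K^3).
$$

The bound holds for smooth instances that are affine in $y$, with primal dimension $\mathcal O(K^4)$ and dual dimension $\mathcal O(K^8)$.

*Proof.* Take $N=\lfloor e^{K-10}\rfloor$. By Lemma 5.1 and Propositions 5.1 and 5.2, reaching accuracy $\epsilon'=1-7/\ell$ on (4) takes $\Omega(N/\ell^3)$ calls. For large $N$, the exponent parameter of these instances is

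$$
K'=\frac{(1+\nu)(\ell+2)}{1-7/\ell}=\ell+9+o(1)\le K .
$$

Since $\|Q_a\|_F=\mathcal O(1)$, they satisfy Assumption 3.1 with dual diameter $\mathcal O(1)$ and $V'=\mathcal O(\ell)$.

Rescale the primal radius to $R$ and the dual diameter to $D$, and multiply the objective by $\epsilon/\epsilon'$. The trace bound becomes $4\epsilon K'/R^2\le\Lambda$. The bound $V'$ becomes $\mathcal O(\epsilon K)\le c_0\Lambda R^2$. ∎

## VI. Complexity without Dual-Dependent Curvature

Suppose now that $M$ is constant. For any center $z$, the function

$$
f(x,y)+\tfrac12\|x-z\|_M^2 \tag{5}
$$

is convex-concave. It is the regularized function of [1], [4] with $rI$ replaced by $M$. As in [8], it suffices to guess a center close to $x^*$ in the seminorm $\|\cdot\|_M$.

The cost of this guess is governed by the classical expression $\frac12\sum_j\ln_+(\mu_j/\theta)$ for the entropy of an ellipsoid [9]. Here the $\mu_j$ are the eigenvalues of $M$, and $\theta\approx2\epsilon/R^2$. The factor $e$ comes from the inequality $\ln t\le t/e$. Appendix C proves the uniform version that we need, in the normalization of (2).

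**Lemma 6.1.** There is a random vector $z$, whose law depends only on $M$, $\Lambda$ and $\epsilon$, with the following property. For every $\|x\|\le1$, either $\frac12\|x\|_M^2\le\epsilon-3\gamma$, or

$$
\mathbb P\Big(\|z\|\le2,\ \tfrac12\|x-z\|_M^2\le\epsilon-3\gamma\Big)\ge
q_0:=\frac{e^{-\alpha/e}}{4e^2\alpha\ln(72/\gamma^2)} .
$$

**Theorem 6.1.** We have

$$
\mathsf N_0=\mathcal O\Big(e^{K/e}\big((K+1)V/\epsilon\big)^6\Big).
$$

If $K\ge K_0$ and $V\ge c_0\Lambda R^2$, then also $\mathsf N_0=\Omega(e^{K/e})$, even when $\mathcal Y$ is a singleton.

*Proof.* For the upper bound, we use the following result of [19, Sec. 3]. Consider a convex-concave problem with domains of diameter $\mathcal O(1)$ and unbiased stochastic gradients of norm $\mathcal O(1)$. Averaged projected stochastic descent-ascent reaches duality gap $\gamma$, with probability $1-\beta$, in $\mathcal O(\gamma^{-2}\ln^2(2/\beta))$ steps.

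Take the center $0$ and $J=\lceil2/q_0\rceil$ independent centers from Lemma 6.1, discarding those of norm above $2$. With probability at least $1-e^{-2}$, one of them satisfies $\frac12\|x^*-z\|_M^2\le\epsilon-3\gamma$. Solve (5) for each center to gap $\gamma$, with $\beta=e^{-8/\gamma}$. That center yields a point $\hat x$ with

$$
\Phi(\hat x)\le\Phi^*+\tfrac12\|x^*-z\|_M^2+\gamma\le\Phi^*+\epsilon-2\gamma .
$$

Score each candidate by Lemma 4.2, with $x$ fixed, and return the best. The total failure probability is at most $e^{-2}+4(J+1)e^{-8/\gamma}<1/3$. The number of calls is $\mathcal O(J\gamma^{-4})=\mathcal O(e^{K/e}\gamma^{-6})$.

The lower bound is proved in Appendix D. ∎

Theorems 4.1, 5.1 and 6.1 together answer the question of Section I.

**Corollary 6.1.** If $K\ge K_0$ and $V\ge c_0\Lambda R^2$, then

$$
\ln\mathsf N=\frac{\Lambda R^2}{4\epsilon}+\mathcal O\Big(\ln\frac V\epsilon\Big),\qquad
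\ln\mathsf N_0=\frac{\Lambda R^2}{4e\,\epsilon}+\mathcal O\Big(\ln\frac V\epsilon\Big).
$$

In particular, $\mathsf N=\mathsf N_0^{\,e+o(1)}$ as $\epsilon\to0$ with the other parameters fixed.

## VII. Conclusion

We determined, up to polynomial factors, the oracle complexity of globally solving NC-C problems whose nonconvexity has a known bound of trace at most $\Lambda$ at each dual point. When this bound is constant, the maximizer does not change the exponent. When it depends on the dual variable, the exponent is multiplied by $e$, and a single-loop stochastic method attains it. We have not optimized the polynomial factors or $K_0$, and we make no claim about practical performance. It remains open how small the dual dimension can be while still forcing the larger exponent.

## Appendix A. Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Write $\eta=\eta_x$, $s=\sqrt{\eta/(2\alpha)}$ and $M=M(y_t)$. Let $h=x_t-x^*$ and $h'=h-\eta v_t$. Then $\|M\|\le1$, $\|h\|\le2$ and $\|h'\|\le3$. Nonexpansiveness of the projection gives

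$$
\|x_{t+1}-x^*\|^2\le\|h\|^2-2\eta\langle h,v_t\rangle+\eta^2+2s\langle h',\xi_t\rangle+s^2\Lambda .
$$

Condition on $i_t$. By symmetry of $\xi_t$ and (3),

$$
\mathbb E_\xi e^{-2\alpha s\langle h',\xi_t\rangle}
=\mathbb E_\xi\cosh\big(2\alpha s\langle h',\xi_t\rangle\big)
\ge1+\alpha\eta\|h'\|_M^2 .
$$

Use $1+u\ge e^{u-u^2/2}$ for $u\ge0$, together with $\|h\|_M^2-4\eta\le\|h'\|_M^2\le9$. The right-hand side is then at least

$$
\exp\big(\alpha\eta\|h\|_M^2-4\alpha\eta^2-41\alpha^2\eta^2\big).
$$

Combining these estimates and applying Jensen's inequality over $i_t$, we obtain

$$
\frac{\mathbb E_t[W_{t+1}]}{W_t}\ge
\exp\Big(2\alpha\eta\Big[\langle h,\nabla_xf(x_t,y_t)\rangle+\tfrac12\|h\|_M^2-\frac{\Lambda}{4\alpha}-23\alpha\eta\Big]\Big).
$$

By Assumption 3.2,

$$
\langle h,\nabla_xf(x_t,y_t)\rangle+\tfrac12\|h\|_M^2\ge f(x_t,y_t)-f(x^*,y_t)\ge f(x_t,y_t)-\Phi^*.
$$

Finally, (2) gives $\Lambda/(4\alpha)=\epsilon-5\gamma$ and $23\alpha\eta\le\gamma$. ∎

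*Proof of Lemma 4.2.* All sums run over the block starting at $s$. Each primal step has length at most $2\sqrt{\eta_x}$. Hence $\|x_t-x_s\|\le\gamma/8$, and $|f(x_t,y)-f(x_s,y)|\le\gamma/8$ for every $y$.

Choose $y^\circ$ maximizing $f(x_s,\cdot)$. Telescoping $\|y_t-y^\circ\|^2$ gives

$$
\sum_t\langle w_t,y^\circ-y_t\rangle\le\frac1{2\eta_y}+\frac{\eta_yb}2=\sqrt b\le\frac{b\gamma}4 .
$$

The two sequences

$$
\langle\nabla_yf(x_t,y_t)-w_t,\ y^\circ-y_t\rangle
\qquad\text{and}\qquad
f_{i_t}(x_t,y_t)-f(x_t,y_t)
$$

are martingale differences whose conditional ranges have length at most $2$. By the Azuma–Hoeffding inequality, the sum of the first and the absolute value of the sum of the second are both at most $b\gamma/4$, except with probability at most $3e^{-b\gamma^2/32}\le3e^{-8/\gamma}$.

When both bounds hold, concavity in $y$ gives

$$
\Phi(x_s)-\tfrac58\gamma\le\frac1b\sum_tf(x_t,y_t)\le\Phi(x_s)+\tfrac18\gamma .
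$$

The score is within $\gamma/4$ of this average, so the block is accurate. ∎

## Appendix B. Proof of Lemma 5.2

We first work in $\mathbb C^N$. Define

$$
p_a^\circ=\big((1-|a|^2)\sqrt k\,a^{k-1}\big)_{k=1}^N,\qquad
z_\omega^\circ=\big(\omega^k/\sqrt k\big)_{k=1}^N .
$$

Then $\|p_a^\circ\|^2\le(1-|a|^2)^2\sum_{k\ge1}k|a|^{2k-2}=1$, and $\|z_\omega^\circ\|^2=H_N:=\sum_{k\le N}1/k\le\ell+1$.

Summing a geometric series gives

$$
(p_a^\circ,z_\omega^\circ)=(1-|a|^2)\,\omega\,\frac{1-(\bar a\omega)^N}{1-\bar a\omega}. \tag{6}
$$

Since $|a|^N\le\rho^N\le1/N$, it follows that

$$
\Big|(p_a^\circ,z_\omega^\circ)-a-\frac{\omega-a}{1-\bar a\omega}\Big|\le\frac2N . \tag{7}
$$

For $s\in[0,1]$ and $|w|=1$, we have $|1-w|\le|1-sw|+(1-s)\le2|1-sw|$. If $|u-\omega|\ge\delta$, then (6) therefore yields

$$
|(p_{\rho u}^\circ,z_\omega^\circ)|\le\frac{2\ell}N\cdot\frac2{\delta/2}=\frac8\ell . \tag{8}
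$$

For the same $u$ and $\omega$, put $t=\rho^2\bar u\omega$. Then $|t|^N\le N^{-2}$, and

$$
|(p_{\rho u}^\circ,p_{\rho\omega}^\circ)|
=(1-\rho^2)^2\,\frac{|1-(N+1)t^N+Nt^{N+1}|}{|1-t|^2}
\le\frac{4\ell^2}{N^2}\cdot\frac2{(\delta/2)^2}=\frac{32}{\ell^2}. \tag{9}
$$

It remains to reduce the dimension. We use the inner-product form of the Johnson–Lindenstrauss lemma [20]. Given $J\ge2$ vectors in a real unit ball and $\beta\in(0,1)$, some linear map into dimension $\mathcal O(\beta^{-2}\ln J)$ changes all their inner products, including squared norms, by at most $\beta$.

The set $\mathcal A=\{p_a^\circ\}\cup\{z_\omega^\circ/\sqrt{H_N}\}$ lies in the unit ball and has $N^{\mathcal O(1)}$-Lipschitz parametrizations by $\mathbb D$ and $\mathbb T$. It therefore contains an $N^{-2}$-net of size $N^{\mathcal O(1)}$. Apply the lemma with $\beta=\nu/8$ to the real and imaginary parts of the net points and to the $N$ coordinate vectors.

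We obtain a real $m\times N$ matrix $\Pi$, with $m=\mathcal O(\ell^4)$, that changes complex inner products on the net by at most $\nu/2$. The coordinate vectors give $\|\Pi\|_F^2\le2N$, and hence $\|\Pi^\top\Pi-I\|\le2N$. For all $p,p'\in\mathcal A$, it follows that

$$
|(\Pi p,\Pi p')-(p,p')|\le\frac\nu2+\frac4N\le\nu .
$$

Set $p_a=\Pi p_a^\circ$ and $z_\omega=\Pi z_\omega^\circ$. Property (i) holds because $(1+\nu)(\ell+1)\le\ell+2$. Each product $(p_a,z_\omega)$ differs from its original value by at most $\nu\sqrt{H_N}\le2/\ell$. The Möbius map in (7) has modulus one, which gives (ii). For large $N$, (8) and (9) give (iii). ∎

## Appendix C. Proof of Lemma 6.1

Choose coordinates in which $M=\operatorname{diag}(\mu_j)$, and put $\theta=2(\epsilon-4\gamma)>0$. Then

$$
\frac{\Lambda}{2\theta}=\frac{K(K+1)}{K+1/5}\le\alpha .
$$

Let $H=\{j:\mu_j>\theta+\gamma\}$ and $m=|H|\le2\alpha$. If $H$ is empty, the first alternative always holds. Otherwise, let $A=\operatorname{diag}(\theta/\mu_j)_{j\in H}$. Then $I-A\succeq\frac\gamma2I$, and

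$$
-\ln\det A^{1/2}=\frac12\sum_{j\in H}\ln\frac{\mu_j}\theta\le\frac{\Lambda}{2e\theta}\le\frac\alpha e . \tag{10}
$$

Draw $w\in\mathbb R^H$ with density proportional to $\|w\|^{-m}$ on the shell $\gamma/6\le\|w\|\le12/\gamma$. Set $z_H=(I-A)^{1/2}w$, and set the other coordinates of $z$ to zero.

The coordinates outside $H$ contribute at most $(\theta+\gamma)(1-\|x_H\|^2)$ to either $\|x\|_M^2$ or $\|x-z\|_M^2$. If $\|x_H\|^2\le\gamma$, then $\|x\|_M^2\le\theta+2\gamma$, which is the first alternative.

Assume now that $\|x_H\|^2>\gamma$. Put $u=(I-A)^{1/2}x_H$, so that $\gamma/\sqrt2\le\|u\|\le1$. Write $w=u+A^{1/2}v$. Expanding coordinate by coordinate gives

$$
\|x_H-z_H\|_{A^{-1}}^2=\|x_H\|^2+\|v\|^2-\|w\|^2 .
$$

Thus $\|v\|\le\|w\|$ implies both $\|x-z\|_M^2\le\theta+\gamma$ and $\|z\|\le2$. It suffices to bound the probability of this event.

Fix a unit vector $\sigma$, and take $v=t\sigma$ with $t\ge0$. The function

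$$
t\mapsto\|u+tA^{1/2}\sigma\|-t
$$

starts at $\|u\|$, is $2$-Lipschitz, and decreases at rate at least $1-\|A\|^{1/2}\ge\gamma/4$. Its unique zero $t_\sigma$ therefore lies in $[\gamma/3,4/\gamma]$. For $t_\sigma/(1+1/m)\le t\le t_\sigma$, we have

$$
t\le\|w\|\le t+2(t_\sigma-t)\le(1+2/m)\,t .
$$

These points lie in the shell and satisfy $\|v\|\le\|w\|$ and $\|w\|^{-m}\ge e^{-2}t^{-m}$. Integrating in polar coordinates for $v$ gives

$$
\mathbb P(\|v\|\le\|w\|)\ge\det A^{1/2}\cdot\frac{e^{-2}\ln(1+1/m)}{\ln(72/\gamma^2)} .
$$

By (10) and $\ln(1+1/m)\ge1/(4\alpha)$, this is at least $q_0$. ∎

## Appendix D. The Lower Bound in Theorem 6.1

Rescale so that $\Lambda=R=1$ and $\epsilon=1/(4K)$. Put

$$
m=\lceil2K/e\rceil-1,\qquad s^2=(1-1/m)(1-1/e).
$$

Let $\mathcal X$ be the unit ball of $\mathbb R^m$, and let $\omega$ be uniform on its boundary. Set $\mathcal C_0=\{\|x\|\le s\}$ and $\mathcal C_\omega=\operatorname{conv}(\mathcal C_0\cup\{\omega\})$. For $j\in\{0,\omega\}$, define

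$$
f^j(x)=\frac{1-\|x\|^2}{2m}+\frac12\operatorname{dist}^2(x,\mathcal C_j).
$$

Both assumptions hold with $M=I/m$, $V=\mathcal O(1)$ and a singleton dual set.

We have $f^\omega(\omega)=0$. On the other hand, the Cauchy–Schwarz inequality gives

$$
\|x\|^2\le\big(s+\operatorname{dist}(x,\mathcal C_0)\big)^2\le\frac m{m-1}s^2+m\operatorname{dist}^2(x,\mathcal C_0).
$$

Hence $f^0(x)\ge1/(2em)>\epsilon$, which is the first condition of Lemma 5.1.

The projections of $x$ onto $\mathcal C_0$ and $\mathcal C_\omega$ agree unless $\|x\|>s$ and $\langle x/\|x\|,\omega\rangle>s$. This inner product has density proportional to $(1-t^2)^{(m-3)/2}$. Restricting the density to $[0,1]$ and weighting it by $t$ can only increase its upper tail. The probability of disagreement is therefore at most

$$
(1-s^2)^{(m-1)/2}\le\Big(\frac1e+\frac1m\Big)^{(m-1)/2}\le e^{1+e/2}\,e^{-K/e}.
$$

Lemma 5.1 now gives $\mathsf N_0=\Omega(e^{K/e})$. ∎
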